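# On Recovery Property of Self-paced Regression with Bounded Non-convex Learning Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-paced learning (SPL) is known to have critical points of an implicit robust objective as its cluster points. A critical point, however, can be far from the truth. We prove a recovery theorem for SPL with the squared loss and the exponential self-paced regularizer. The learning machine may be any bounded function class with an intercept, provided that its weighted least squares problems are solved up to small errors. The label noise may be any vector independent of the inputs. The age is raised only while the weighted training loss exceeds $\beta$ times the age. For $\beta<1/4$ and a sufficiently large initial age, the iterates approach the regression function geometrically, up to an additive constant, the approximation error, and a Gaussian complexity term. If a fraction $\alpha$ of the samples is easy at the start, the effective noise variance is $\alpha^{-1/\beta}$ up to a logarithm. The constant $1/4$ is sharp. Moreover, on a general machine no choice of self-paced regularizers and ages achieves an exponent below $4$. On convex machines every $\beta<1/2$ works, which approaches the statistically optimal exponent $2$.

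## 1 Introduction

Self-paced learning trains a model on the samples that it currently finds easy, and admits harder ones as an age parameter grows [1, 2]. Its main attraction is resistance to outliers. Meng, Zhao and Jiang [3] explained this by identifying the alternating optimization strategy (AOS) of SPL with majorization minimization on an implicit objective that discounts large losses. Ma, Liu and Meng [4] then showed, under regularity conditions, that the cluster points of AOS at a fixed age are critical points of that objective. Their result allows a general learning machine and inexact subproblems.

The question behind this work remains unanswered: does SPL find the right model? A wrong model can give large weights to the samples that agree with it, and so confirm itself forever. We show below that this happens with Gaussian noise and a machine containing only two functions. The theory also does not say how the age should grow or when it should stop.

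We answer these questions for regression with the squared loss and a bounded machine. As in [4], we assume access to an approximate solver for the weighted training problem.

1. **Recovery (Theorem 1).** With the exponential regularizer and an explicit age rule with parameter $\beta<1/4$, AOS recovers the regression function up to an additive constant and a statistical error. It needs $O(\log N)$ rounds for $N$ samples. The machine need not be convex or smooth. The noise must be independent of the inputs, but needs no moments, symmetry or unimodality, and most labels may be outliers. The only condition on the starting point can be checked on the data. A further small fraction of the samples may be fully adversarial.
2. **A sharp threshold (Theorem 2).** For every $\beta>1/4$ the same procedure can be inconsistent.
3. **A fourth-power law (Theorem 3).** Let $\alpha$ be the fraction of initially easy samples. The procedure needs $\alpha^{-4-o(1)}$ samples per unit of model complexity. On some machines, every self-paced scheme needs $\alpha^{-4+o(1)}$, whatever regularizers and ages it uses. On convex machines $\alpha^{-2-o(1)}$ suffices.

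Section 2 gives the background and Section 3 states the results. The longer proofs are in the appendices.

## 2 Related work

### 2.1 The SPL objective

Given samples $(x_i,y_i)_{i=1}^N$ and a learning machine $g(\cdot,w)$, $w\in W$, put $l_i(w)=(y_i-g(x_i,w))^2$. The **self-paced objective** is

$$E(w,v;\lambda)=\sum_{i=1}^N\big(v_il_i(w)+f_\lambda(v_i)\big),\qquad w\in W,\ v\in[0,1]^N .$$

Here $\lambda$ is the **age** and $f_\lambda$ is the **SP-regularizer** [2]. The constraint $w\in W$ plays the role of the model penalty in [4].

AOS minimizes alternately over $v$ and $w$. The $v$-step gives $v_i=v^*_\lambda(l_i(w))$, where $v^*_\lambda$ is non-negative and non-increasing. Our lower bound uses only these two properties. Our upper bound uses the example given in [4],

$$f_\lambda(v)=\lambda v(\log v-1),\qquad v^*_\lambda(l)=e^{-l/\lambda}.$$

### 2.2 The implicit objective

The **implicit objective** is $G_\lambda(w)=\sum_i\int_0^{l_i(w)}v^*_\lambda(t)\,dt$. For the exponential regularizer,

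$$G_\lambda(w)=N\lambda\big(1-m(\lambda,w)\big),\qquad m(\lambda,w)=\frac1N\sum_{i=1}^Ne^{-l_i(w)/\lambda}.$$

Thus the descent property of [3] says that AOS increases the mean weight $m$. The relation between $E$ and $G_\lambda$ is developed further in [5], which also reviews heuristic choices of the age. Rates of convergence to stationarity for reweighted least squares are given in [6].

### 2.3 Robustness guarantees

Guarantees for algorithms or stationary points have mostly concerned linear and generalized linear models. Examples are iterative trimming [7] and the landscape analysis of non-convex M-estimators [8].

Noise that is arbitrary but independent of the inputs is called **oblivious**. For linear models it was studied in [9, 10, 11]. In particular, [11] obtains the optimal squared error $d/(\alpha^2N)$ for a Gaussian design in dimension $d$ with inlier fraction $\alpha$. That result allows unbounded predictions and is not contained in ours. Generalized linear models with oblivious noise are treated in [12].

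For general function classes, bounds such as [13, 14] concern global minimizers of a robust loss, which AOS need not find. We know of no earlier recovery guarantee for the SPL iterates on a general non-convex machine.

Several of our ingredients have precedents. The potential $\lambda^{-\beta}m(\lambda,w)$ used below is the Gaussian $\gamma$-divergence criterion [15, 16] with $\beta=\gamma/(2+2\gamma)$; see [17] for its optimization by reweighting. Our age rule is a one-sided version of its scale equation. The relation between the contraction of Gaussian reweighting and a weighted variance is familiar from mean shift [18]. Our complexity measure is a variant of the offset complexity of [19].

## 3 The main recovery result

We make two assumptions.

**(A1) Data.** The inputs $x_1,\dots,x_N$ are independent with a common law $P$, and $y_i=g^*(x_i)+\xi_i$. The vector $\xi\in\mathbb R^N$ is arbitrary but independent of the inputs. An adversary who sees everything may then replace at most $\delta N$ of the pairs $(x_i,y_i)$.

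A constant can be moved between $g^*$ and $\xi$, so it cannot be identified. We therefore write

$$g(x,w)-g^*(x)=\mu_w+\Delta_w(x),\qquad \mathbb E_P\,\Delta_w=0,$$

and measure the error by $\|\Delta_w\|^2$. Norms and inner products are those of $L^2(P)$.

**(A2) Bounded machine.** $|\Delta_w(x)|\le1$ for all $w$ and $x$.

Any other bound reduces to this one by rescaling. The offsets $\mu_w$ may be unbounded.

Let $\mathcal H=\{\Delta_w:w\in W\}\cup\{0\}$. For measurability, we assume that $\mathcal H$ has a countable subset of which every member of $\mathcal H$ is a pointwise sequential limit. Define the **approximation error** and the **complexity** by

$$A=\sup_{w}\ \inf_{w':\,\mu_{w'}=\mu_w}\|\Delta_{w'}\|^2,\qquad 
\Gamma(\sigma)=\mathbb E\sup_{h\in\mathcal H}\Big[\frac{2\sigma}N\sum_{i=1}^N\zeta_ih(x_i)-\|h\|^2\Big],$$

where the $\zeta_i$ are independent standard Gaussians and the $x_i$ are the uncorrupted inputs.

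If the machine has a free intercept, or if all its functions have the same mean, then $A=\inf_w\|\Delta_w\|^2$. In these cases $A=0$ whenever the machine contains $g^*$. The quantity $\Gamma(\sigma)$ is of the kind that bounds the error of least squares under Gaussian noise of level $\sigma$.

**The algorithm.** Fix $\beta>0$, an initial age $\lambda_0$ and an initial parameter $w^0$. Round $k\ge1$ has two steps.

1. Let $\lambda_k$ be the smallest $\lambda\ge\lambda_{k-1}$ such that the weights $v_i=e^{-l_i(w^{k-1})/\lambda}$ satisfy
$$\sum_i v_il_i(w^{k-1})\le\beta\lambda\sum_iv_i .\tag{1}$$
2. With these weights, put $L_k(w)=\sum_iv_il_i(w)/\sum_iv_i$. Choose $w^k$ such that
$$L_k(w^k)\le\inf_WL_k+\epsilon_k,\qquad L_k(w^k)\le L_k(w^{k-1}).\tag{2}$$

The age $\lambda_k$ exists because (1) is a closed condition that holds for all large $\lambda$. The second inequality in (2) can always be enforced by keeping $w^{k-1}$ when the solver returns something worse.

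**Theorem 1.** *Assume (A1) and (A2). Let $0<\beta<1/4$, or let $0<\beta<1/2$ if the set of functions $\{g(\cdot,w):w\in W\}$ is convex. There are constants $C$ and $\theta\in(0,1)$, depending only on $\beta$, with the following property. Let*

$$0<\alpha\le1,\qquad \lambda_0\ge C\log(e/\alpha),\qquad \Lambda=\lambda_0(e/\alpha)^{1/\beta}.$$

*There is a random variable $Z\ge0$ with $\mathbb EZ\le\Gamma(C\sqrt\Lambda)$ such that every run in which at least $\alpha N$ samples have $l_i(w^0)\le\lambda_0$ satisfies, for all $k$, both $\lambda_k\le\Lambda$ and*

$$\|\Delta_{w^k}\|^2\le\theta^k+C\Big(Z+A+\delta\sqrt\Lambda+\sum_{j=1}^k\theta^{k-j}\epsilon_j\Big).$$

*Proof.* See Appendix A. ∎

The same samples are used in every round, and $w^0$ may depend on them. The errors $\epsilon_k$ need not be summable. No stopping rule is needed, since the age stays bounded by itself.

The condition on $w^0$ is observable. It holds if $\alpha N$ unreplaced samples have $|\xi_i|\le1$, $|\mu_{w^0}|\le1$ and $\lambda_0\ge9$. Now suppose that $\delta=0$, the noise is i.i.d. with any law, and $w^0$ is fixed. Then, for $\lambda_0$ large enough, the condition holds with $\alpha=1/2$ except with probability $e^{-N/8}$, by Hoeffding's inequality.

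**Corollary 1.** *In Theorem 1, let $\delta=0$ and $\epsilon_k=0$ for all $k$. Suppose that every $\Delta_w$ is within uniform distance $\tau$ of one of $M$ fixed members of $\mathcal H$. If $\mathcal E$ is the event that the condition on $w^0$ holds, then*

$$\mathbb E\big[\|\Delta_{w^k}\|^2\mathbf 1_{\mathcal E}\big]\le\theta^k+C\Big(A+\frac{\Lambda\log(M+1)}N+\tau\sqrt\Lambda\Big).$$

*Proof.* Let $\sigma\ge1$ and $t=1/(2\sigma)$. For $h\in\mathcal H$,
$$\mathbb Ee^{t\zeta h(x)}=\mathbb Ee^{t^2h(x)^2/2}\le e^{t^2\|h\|^2}.$$
Hence the bracket $X_h$ in the definition of $\Gamma$ satisfies $\mathbb E\exp(NX_h/4\sigma^2)\le1$. The expected maximum of $M+1$ such variables is at most $4\sigma^2\log(M+1)/N$. Passing to all of $\mathcal H$ costs at most $4\sigma\tau$. ∎

For example, take a Lipschitz machine with $D$ bounded parameters and an intercept, such as a fixed neural network with bounded inputs and weights. After $O(\log N)$ rounds its error is $O(A+\Lambda D\log N/N)$.

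For a bounded Hölder class of smoothness $r$ on $[0,1]^q$, take as the machine a uniform $\tau$-net of the class with an intercept. Then $\log M=O(\tau^{-q/r})$ and $A\le\tau^2$, and the corollary applies with covering radius zero. Optimizing $\tau$ gives $O((\Lambda/N)^{2r/(2r+q)})$. For constant $\Lambda$ this is the minimax rate under Gaussian noise [20], now attained by SPL under every i.i.d. noise law.

The remaining two results use one simple machine:

$$x=(j,z)\ \text{uniform on }\{1,\dots,d\}\times\{\pm1\},\qquad g(x,w)=zw_j,\qquad W=\{0,1\}^d,\qquad g^*(x)=z.\tag{3}$$

It satisfies (A2) with $\mu_w=0$ and $A=0$. It lies in a linear space of dimension $d$, so $\Gamma(\sigma)\le\sigma^2d/N$. The error $\|\Delta_w\|^2$ is the fraction of coordinates with $w_j=0$. We take $w^0=0$, $\delta=0$ and exact $w$-steps.

**Theorem 2.** *Let $\beta>1/4$, let $\lambda_0$ be sufficiently large, and take $d=1$ in (3). There is a centered Gaussian law for i.i.d. noise such that, with probability tending to one as $N\to\infty$, at least half of the samples have $l_i(w^0)\le\lambda_0$ and yet $\|\Delta_{w^k}\|=1$ for all $k$.*

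*Proof.* Let the noise have variance $\sigma^2$ and put $t_i=z_iy_i\sim N(1,\sigma^2)$. Then $l_i(w)=(t_i-w)^2$. Weighting this law by $e^{-t^2/\lambda_0}$ gives a Gaussian with mean $a=\lambda_0/(\lambda_0+2\sigma^2)$ and variance $a\sigma^2$. Its second moment divided by $\lambda_0$ is
$$\frac{1-a}2+\frac{a^2}{\lambda_0}.$$

Fix $a\in[1/3,1/2)$ with $(1-a)/2<\beta$, and define $\sigma$ accordingly. Then $\sigma^2\le\lambda_0$. For large $\lambda_0$, the displayed quantity is below $\beta$ and $\Pr(t_1^2\le\lambda_0)>1/2$.

By the law of large numbers, with probability tending to one, half of the samples have loss at most $\lambda_0$, (1) holds at $\lambda_0$, and the weighted mean of the $t_i$ is below $1/2$. Then $\lambda_1=\lambda_0$ and $w^1=0$, and every later round repeats the first. ∎

The same computation shows that any fixed age $\lambda$ fails when $\sigma^2>\lambda/2$. An infinite age gives least squares, which is inconsistent here under Cauchy noise. So the age has to adapt to the noise.

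On the machine (3), Theorem 1 gives an error of order $\alpha^{-p}d/N$ for every $p>4$. The next theorem shows that no other self-paced scheme lowers this exponent.

By a **self-paced run** we mean a sequence of exact AOS rounds in which the SP-regularizer and the age are chosen freely in each round, even with knowledge of the data and of $g^*$. A coordinate $w_j$ whose samples all have weight zero is left unchanged.

**Theorem 3.** *Let $2<p<4$. There are $c,C>0$, depending only on $p$, with the following property. For all $d\ge1$ and $N\ge Cd$, there is a symmetric density for i.i.d. noise with*
$$\Pr(|\xi_1|\le1)\ge c\,(d/N)^{1/p}$$
*such that, on the machine (3),*
$$\mathbb E\,\inf\|\Delta_{w^k}\|^2\ge c .$$
*The infimum is over all $k$ and all self-paced runs starting from $w^0=0$.*

*Proof.* See Appendix B. ∎

Letting $N/d\to\infty$ rules out every bound $O(\alpha^{-p'}d/N)$ with $p'<p$, and hence every exponent below $4$. In this sense the exponential regularizer with rule (1) is optimal among self-paced schemes.

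The obstruction comes from non-convexity. On the same data, the convex machine $W=[0,1]^d$ has error $O(\alpha^{-p'}d/N)$ for every $p'>2$, by Theorem 1. No estimator can improve the exponent $2$, because Gaussian noise of standard deviation $1/\alpha$ has inlier fraction of order $\alpha$. Theorem 3 makes no claim about procedures that enlarge the machine or modify the labels.

Finally, (A2) cannot simply be dropped. In (3) take $d=1$, $W=\{0,T\}$ and $g^*(x)=Tz$. Let the noise equal $\pm T$ with probability $0.01$ each, and zero otherwise. For fixed $\lambda_0$ and large $T$, almost all the weight at $w=0$ lies on samples of zero loss, and the algorithm never moves.

## 4 Conclusion

For regression with a bounded machine, oblivious noise and accurately solved subproblems, SPL with the exponential regularizer recovers the regression function up to a constant. The proof also explains the role of the age. A wrong model can confirm itself only when the mean sample weight is growing at least about as fast as $\lambda^{1/4}$. Since the mean weight is at most one, this cannot last beyond an age of about $\alpha^{-4}$. No self-paced scheme has a better exponent on general machines. Recovery guarantees of this generality for the hard regularizer and for input-dependent noise are not established here.

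## Appendix A Proof of Theorem 1

We condition on $\xi$ and put $S=\sqrt\Lambda$. Throughout, $\beta<1/2$ and $\lambda_0\ge1$, and the value of $C$ may change from line to line.

The idea is that each round approximately projects $\rho\Delta_{w^{k-1}}$ onto the machine, for some $|\rho|\le2\beta$. Projection onto an arbitrary set containing zero at most doubles the norm, and projection onto a convex one does not increase it. This gives the thresholds $1/4$ and $1/2$. We need four lemmas.

**Lemma 1.** *If at least $\alpha N$ samples have $l_i(w^0)\le\lambda_0$, then for all $k\ge1$,*
$$m(\lambda_k,w^{k-1})\ge(\lambda_k/\Lambda)^\beta\ge\alpha/e,\qquad\lambda_k\le\Lambda .$$

*Proof.* Differentiation gives
$$\frac{\partial\log m}{\partial\log\lambda}=\frac{\sum_iv_il_i}{\lambda\sum_iv_i}.$$
At $w^{k-1}$ this exceeds $\beta$ for $\lambda_{k-1}\le\lambda<\lambda_k$. Thus the age step does not decrease $\lambda^{-\beta}m$. Neither does the $w$-step, since Jensen's inequality and (2) give
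$$\frac{m(\lambda_k,w^k)}{m(\lambda_k,w^{k-1})}\ge\exp\Big(\frac{L_k(w^{k-1})-L_k(w^k)}{\lambda_k}\Big)\ge1 .$$
Initially $\lambda_0^{-\beta}m\ge\lambda_0^{-\beta}\alpha/e=\Lambda^{-\beta}$. The claims follow from $\lambda_k\ge\lambda_0$ and $m\le1$. ∎

The next lemma uses the Sudakov–Fernique inequality in the following form [21]. If two Gaussian vectors have the same means and $\mathbb E(X_a-X_b)^2\le\mathbb E(Y_a-Y_b)^2$ for all $a,b$, then $\mathbb E\max_aX_a\le\mathbb E\max_aY_a$.

Note also that $\Gamma$ is non-negative and convex with $\Gamma(0)=0$. Hence it is non-decreasing, and $K\Gamma(\sigma)\le\Gamma(K\sigma)$ for $K\ge1$.

**Lemma 2.** *Let $\varphi_1,\dots,\varphi_N:[-1,1]^2\to\mathbb R$ be $K$-Lipschitz, and let $\eta>0$. With the uncorrupted inputs, put $T(\Delta,h)=\frac1N\sum_i\varphi_i(\Delta(x_i),h(x_i))$. Then*
$$\mathbb E\sup_{\Delta,h\in\mathcal H}\big[T-\mathbb ET-\eta(\|\Delta\|^2+\|h\|^2)\big]\le2\eta\,\Gamma(2K/\eta).$$

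*Proof.* The subtracted penalty is deterministic. Symmetrization therefore lets us replace $T-\mathbb ET$ by $\frac2N\sum_i\pm\varphi_i$ with independent random signs. By Jensen's inequality we may replace this in turn by $\frac{\sqrt{2\pi}}N\sum_i\zeta_i\varphi_i$.

Given the inputs, the increments of this Gaussian process are dominated by those of
$$\frac{\sqrt{2\pi}K}N\sum_i\big(\zeta_i\Delta(x_i)+\zeta_i'h(x_i)\big),$$
where $\zeta'$ is an independent copy of $\zeta$. Apply Sudakov–Fernique, with minus the penalty as the common mean. The supremum now splits into two, each with expectation $\eta\,\Gamma(\sqrt{2\pi}K/2\eta)$. ∎

Call a tuple $(s,\mu,\mu',\Delta,h)$ **admissible** if $1\le s\le S$, $|\mu'-\mu|\le4s$ and $\Delta,h\in\mathcal H$. Using the uncorrupted sample, define

$$q(h)=\frac1N\sum_ie^{-(\xi_i-\mu-\Delta(x_i))^2/s^2}\Big(h(x_i)^2-2(\xi_i-\mu')h(x_i)\Big).$$

Let $\bar q(h)$ be its expectation over the inputs, with the tuple held fixed.

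**Lemma 3.** *For $\eta\in(0,1)$ there is $Z\ge0$ with $\mathbb EZ\le\Gamma(CS)$, where $C=C(\beta,\eta)$, such that all admissible tuples satisfy*
$$(S/s)^{2\beta}\,|q(h)-\bar q(h)|\le\eta(\|\Delta\|^2+\|h\|^2)+Z .$$

*Proof.* We separate $s,\mu,\mu'$ from the data by a Fourier representation. With $k_s(\omega)=\frac s{2\sqrt\pi}e^{-s^2\omega^2/4}$,
$$e^{-r^2/s^2}=\int e^{\mathrm i\omega r}k_s(\omega)\,d\omega,\qquad-2re^{-r^2/s^2}=\int\mathrm is^2\omega\,e^{\mathrm i\omega r}k_s(\omega)\,d\omega .$$
Put $r_i=\xi_i-\mu-\Delta(x_i)$ and $b=\mu'-\mu$, so that $\xi_i-\mu'=r_i+\Delta(x_i)-b$. Then
$$q(h)=\int k_s(\omega)e^{-\mathrm i\omega\mu}\big[T_1+(2b+\mathrm is^2\omega)T_2\big]\,d\omega,$$
where
$$T_1=\frac1N\sum_ie^{\mathrm i\omega(\xi_i-\Delta(x_i))}(h^2-2\Delta h)(x_i),\qquad T_2=\frac1N\sum_ie^{\mathrm i\omega(\xi_i-\Delta(x_i))}h(x_i).$$
These depend only on $\omega,\Delta,h$. Set
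$$V_\omega(\Delta,h)=\frac{|T_1-\mathbb ET_1|+|T_2-\mathbb ET_2|}{1+|\omega|},\qquad\kappa=1-2\beta\in(0,1).$$
Since $|b|\le4s$ and $s\ge1$,
$$(S/s)^{2\beta}|q-\bar q|\le S\int(s/S)^\kappa k_s(\omega)(8+s|\omega|)(1+|\omega|)\,V_\omega\,d\omega .$$

By $|\omega|\le s|\omega|$ and the Gaussian decay of $k_s$, the factor multiplying $V_\omega$ in the integral is at most
$$CS^{-\kappa}\Big(\frac s{1+s|\omega|}\Big)^{1+\kappa}\le CS(1+S|\omega|)^{-1-\kappa}=C_1\,\varpi(\omega).$$
Here $\varpi(\omega)=\frac\kappa2S(1+S|\omega|)^{-1-\kappa}$ is a probability density that does not depend on the tuple. The asserted inequality therefore holds with
$$Z=\int\varpi(\omega)\sup_{\Delta,h\in\mathcal H}\big[C_1SV_\omega(\Delta,h)-\eta(\|\Delta\|^2+\|h\|^2)\big]\,d\omega .$$

To bound $\mathbb EZ$, split $T_1$ and $T_2$ into real and imaginary parts and choose the four signs. This bounds $C_1SV_\omega$ by the maximum of 16 centered processes of the form in Lemma 2, each with $K\le CS$ uniformly in $\omega$. Each penalized supremum is non-negative, as the choice $\Delta=h=0$ shows, so their maximum is at most their sum. Thus $\mathbb EZ\le32\eta\,\Gamma(CS/\eta)$, which is at most $\Gamma(CS)$ after enlarging $C$. ∎

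Now fix a round $k$ of a run as in Theorem 1, and write
$$s=\sqrt{\lambda_k},\quad m=m(\lambda_k,w^{k-1}),\quad(\mu,\Delta)=(\mu_{w^{k-1}},\Delta_{w^{k-1}}),\quad(\mu',\Delta')=(\mu_{w^k},\Delta_{w^k}).$$

**Lemma 4.** *We have $|\mu'-\mu|\le4s$. For $\eta\in(0,1)$ there is $C=C(\eta)$ with the following property. If $\lambda_0\ge C\log(e/\alpha)$ and $\delta\le\alpha/C$, then there is $\rho$ with $|\rho|\le2\beta$ such that, for all $h\in\mathcal H$,*
$$\Big|\frac{\bar q(h)}m-\big(\|h\|^2-2\rho\langle\Delta,h\rangle\big)\Big|\le2\eta(\|\Delta\|^2+\|h\|^2).$$

*Proof.* Let $su_i$ and $su_i'$ be the residuals of $w^{k-1}$ and $w^k$ on the observed sample. By (1) and (2),
$$\frac1N\sum_ie^{-u_i^2}=m,\qquad\frac1N\sum_iu_i'^2e^{-u_i^2}\le\frac1N\sum_iu_i^2e^{-u_i^2}\le\beta m.\tag{4}$$
By (A2), $s(u_i-u_i')$ differs from $\mu'-\mu$ by at most $2$. Taking weighted root mean squares gives $|\mu'-\mu|\le2s\sqrt\beta+2\le4s$. Consequently $|u_i-u_i'|\le6$ for all $i$.

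Define
$$\rho=\frac2{Nm}\sum_iu_iu_i'e^{-u_i^2}.$$
By (4) and Cauchy–Schwarz, $|\rho|\le2\beta$.

For $|t|\le1$ put $a_i=(\xi_i-\mu-t)/s$ and $a_i'=(\xi_i-\mu')/s$, and let
$$M(t)=\frac1N\sum_ie^{-a_i^2},\qquad J(t)=\frac sN\sum_ia_i'e^{-a_i^2},\qquad\text{so that}\quad J'(t)=\frac2N\sum_ia_ia_i'e^{-a_i^2}.$$
We claim that
$$|M(t)-m|\le\eta m,\qquad|J'(t)-\rho m|\le\eta m.\tag{5}$$

Since $|u_i-u_i'|\le6$ and $|a_i-a_i'|\le5$, the summands in $m$, $\rho m$, $M$ and $J'$ are bounded by an absolute constant. The replaced samples therefore contribute at most $C\delta$ to either difference in (5).

For an unreplaced sample, $|a_i-u_i|\le2/s$ and $|a_i'-u_i'|\le1/s$. By the mean value theorem, the corresponding summands differ by at most
$$\frac Cs(1+|u_i|)^3e^{-u_i^2+4|u_i|/s}.\tag{6}$$
Let $U=\sqrt{2\log(e/\alpha)}$. The condition on $\lambda_0$ gives $U\le s$.

- If $|u_i|\le U$, then (6) is at most $C(U/s)(1+u_i^2)e^{-u_i^2}$. By (4), these terms contribute at most $CUm/s$.
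- If $|u_i|>U$, then (6) is at most $(C/s)e^{-U^2/2}$. This is at most $Cm/s$ by Lemma 1.

Both differences in (5) are thus at most $C(U/s+\delta/\alpha)m$, which proves the claim.

Finally, $\mathbb E_Ph=0$ gives
$$\bar q(h)=\mathbb E_P\big[M(\Delta)h^2-2(J(\Delta)-J(0))h\big].$$
This cancellation of $J(0)$ is why the noise need not be symmetric. By (5), $|J(t)-J(0)-\rho mt|\le\eta m|t|$. The difference in the statement is therefore at most $\eta\|h\|^2+2\eta\|\Delta\|\|h\|$, which suffices. ∎

**Proof of Theorem 1.** We will choose $\eta$ depending only on $\beta$. If $\delta>\alpha/C(\eta)$, then $\delta S\ge1/C(\eta)$ because $S\ge1/\alpha$. The theorem then follows from Lemma 1 and $\|\Delta_w\|\le1$. So assume that Lemma 4 applies.

On the observed sample, define
$$Q(h)=\frac1{Nm}\sum_iv_i\Big(h(x_i)^2-2\big(y_i-g^*(x_i)-\mu'\big)h(x_i)\Big).$$
For all $w$ with $\mu_w=\mu'$, the quantities $L_k(w)$ and $Q(\Delta_w)$ differ by the same constant. Hence $Q(\Delta')\le Q(\Delta_w)+\epsilon_k$ for every such $w$.

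Every summand in $Q$ or $q$ has absolute value at most $\sup_re^{-r^2/s^2}(3+2|r|+8s)\le Cs$. The two sums agree on unreplaced samples. Lemma 1 gives $1/m\le(S/s)^{2\beta}$, and in particular $s/m\le S$. Therefore $|Q-q/m|\le C\delta S$.

The tuple is admissible by Lemmas 1 and 4. Combining the last bound with Lemmas 3 and 4, we obtain
$$\big|Q(h)-\|h\|^2+2\rho\langle\Delta,h\rangle\big|\le3\eta(\|\Delta\|^2+\|h\|^2)+Z+C\delta S .$$
Put $a=\|\Delta\|$, $b=\|\Delta'\|$ and $R=2Z+2C\delta S+\epsilon_k$. For every $h=\Delta_w$ with $\mu_w=\mu'$, it follows that
$$b^2-\|h\|^2-2\rho\langle\Delta,\Delta'-h\rangle\le3\eta(2a^2+b^2+\|h\|^2)+R.\tag{7}$$
For any $A'>A$, one such function $h^\circ$ has $\|h^\circ\|^2\le A'$.

*General machines, $\beta<1/4$.* Take $\eta=(1-4\beta)/20$ and $h=h^\circ$. Use
$$4\beta ab\le2\beta(a^2+b^2),\qquad4\beta a\sqrt{A'}\le\eta a^2+A'/\eta .$$
Then (7) gives
$$(1-2\beta-3\eta)\,b^2\le(2\beta+7\eta)\,a^2+CA'+R .$$

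*Convex machines, $\beta<1/2$.* Take $t=(2-4\beta)/30$, $\eta=t^2$ and $h=(1-t)\Delta'+th^\circ$. Convexity makes this $h$ available in (7). It satisfies
$$\|h\|^2\le(1-t)^2b^2+2tb\sqrt{A'}+t^2A',\qquad\|h\|^2\le b^2+A'.$$
Use the first bound on the left of (7) and the second on the right, and divide by $t$. This gives
$$(2-t)b^2\le4\beta ab+2(a+b)\sqrt{A'}+6t(a^2+b^2)+4tA'+R/t .$$
Since $2(a+b)\sqrt{A'}\le t(a^2+b^2)+2A'/t$,
$$(2-2\beta-8t)\,b^2\le(2\beta+7t)\,a^2+C(A'+R).$$

In both cases the coefficient of $b^2$ exceeds that of $a^2$. Letting $A'\downarrow A$, we get
$$\|\Delta_{w^k}\|^2\le\theta\|\Delta_{w^{k-1}}\|^2+C(Z+A+\delta S+\epsilon_k)$$
with $\theta=\theta(\beta)<1$. The variable $Z$ is the same for all rounds and all runs. Iterating from $\|\Delta_{w^0}\|\le1$ proves the theorem. ∎

## Appendix B Proof of Theorem 3

The weighted loss for the machine (3) separates over the cells $j=1,\dots,d$. Fix a cell, and put $t_i=z_iy_i=1+z_i\xi_i$ for its samples. Their losses are $t_i^2$ when $w_j=0$ and $(t_i-1)^2$ when $w_j=1$. Define
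$$H(s)=\sum_{i\text{ in the cell}}(1-2t_i)\mathbf 1\{|t_i|\le s\}.$$
Call the cell **trapped** if $H(s)>0$ for every $s\ge\min_i|t_i|$.

**Lemma 5.** *In a trapped cell, every self-paced run from $w^0=0$ keeps $w_j=0$.*

*Proof.* Suppose that $w_j=0$, and order the $n'$ samples of the cell by $|t_i|$. Any SP-regularizer and age give weights $v_1\ge\dots\ge v_{n'}\ge v_{n'+1}:=0$. Switching to $w_j=1$ changes the weighted loss by
$$\sum_iv_i(1-2t_i)=\sum_i(v_i-v_{i+1})H(|t_i|).$$
This is positive unless all the weights vanish. In either case $w_j$ remains zero. ∎

**Proof of Theorem 3.** All constants depend only on $p$. Put
$$a=2/p\in(1/2,1),\qquad n=N/d,\qquad L=c_0\sqrt n,$$
where $c_0$ is chosen in step (3). The constants in steps (1) to (3) do not depend on $c_0$, and the hypothesis $N\ge Cd$ lets us assume that $L$ is large.

(1) *The noise.* As $t\to\infty$,
$$1-2t+(1+2t)\Big(\frac{t-1}{t+1}\Big)^{1-a}\longrightarrow4a-2>0 .$$
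Choose $t_0\ge3$ such that the left side is at least $2a-1$ for $t\ge t_0-1$. Let the noise have density
$$f(t)=\nu\max(|t|,t_0)^{a-1}\mathbf 1\{|t|\le L\}.$$
The normalizing constant $\nu$ is of order $L^{-a}$. Hence $\Pr(|\xi_1|\le1)$ is of order $L^{-a}$, that is, of order $n^{-1/p}$, as required.

Given the cell indices, the $t_i$ are independent with density $f(t-1)$. The mean of one summand of $H(s)$ is
$$B(s)=\int_0^s\big[(1-2t)f(t-1)+(1+2t)f(t+1)\big]\,dt .$$
The integrand equals $2f(t-1)$ for $t\le t_0-1$. It is at least $(2a-1)f(t-1)$ for $t_0-1\le t\le L-1$, by the choice of $t_0$. On $[L-1,L+1]$ it is at least $-C$. Therefore
$$B(s)\ge c(s/L)^a\quad(1/4\le s\le L-1),\qquad B(s)\ge-C_1\quad(L-1\le s\le L+1).$$

(2) *A nearby law with positive drift.* Let $K=8(C_1+1)/3$ and
$$\tilde f(t)=f(t-1)-\frac K{L^2}\operatorname{sign}(t)\,\mathbf 1\{L/4\le|t|\le L/2\}.$$
On the set where the two differ, $f(t-1)\ge c/L$. Thus $\tilde f$ is a density for large $L$, and
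$$\chi^2:=\int\frac{(\tilde f(t)-f(t-1))^2}{f(t-1)}\,dt\le\frac C{L^2}.$$
The perturbation adds a non-negative amount to $B(s)$ for every $s$, and it adds $3K/8$ when $s\ge L/2$. It does not change the law of $|t|$. Under $\tilde f$ we therefore have, for $1/4\le s\le L+1$,
$$\tilde B(s)\ge c(s/L)^a,\qquad\tilde{\mathbb E}\big[(1-2t)^2\mathbf 1\{|t|\le s\}\big]\le Cs^2(s/L)^a.\tag{8}$$

(3) *Trapping under $\tilde f$.* Suppose that the cell has $n'\in[n/2,2n]$ samples, drawn from $\tilde f$. Symmetrize, order the samples by $|t_i|$, and apply Doob's $L^2$ inequality to the random signs. By (8),
$$\tilde{\mathbb E}\sup_{s'\le s}|H(s')-n'\tilde B(s')|\le Cs\sqrt{n'}\,(s/L)^{a/2}.$$
For $1/2\le s\le L+1$, Markov's inequality and (8) now give
$$\tilde\Pr\big(H(s')\le0\text{ for some }s'\in[s/2,s]\big)\le C\frac L{\sqrt n}\Big(\frac sL\Big)^{1-a/2}.$$
Sum this over the values $s=(L+1)2^{-r}\ge1/2$, $r=0,1,\dots$. The total is at most $Cc_0$, and we choose $c_0$ to make it at most $1/2$.

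For $s<1/2$, every sample counted in $H(s)$ contributes a positive term. For $s\ge L+1$, the function $H$ is constant. Hence the cell is trapped with probability at least $1/2$ under $\tilde f$.

(4) *Return to the true law.* By Cauchy–Schwarz,
$$\tfrac14\le\tilde\Pr(\text{trapped})^2\le\Pr(\text{trapped}\mid n')\,(1+\chi^2)^{n'}.$$
The last factor is bounded by a constant, since $n'\le2L^2/c_0^2$. The cell count is binomial with mean $n$, so Chebyshev's inequality gives $\Pr(n/2\le n'\le2n)\ge1-4/n\ge1/2$.

Each cell is therefore trapped with probability at least some $c>0$. By Lemma 5, $\inf\|\Delta_{w^k}\|^2$ is at least the fraction of trapped cells. Taking expectations proves the theorem. ∎

## References

[1] M. P. Kumar, B. Packer, D. Koller. Self-paced learning for latent variable models. NIPS, 2010.

[2] L. Jiang, D. Meng, T. Mitamura, A. Hauptmann. Easy samples first: self-paced reranking for zero-example multimedia search. ACM Multimedia, 2014.

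[3] D. Meng, Q. Zhao, L. Jiang. What objective does self-paced learning indeed optimize? arXiv:1511.06049.

[4] Z. Ma, S. Liu, D. Meng. On convergence property of implicit self-paced objective. arXiv:1703.09923.

[5] S. Liu, Z. Ma, D. Meng, K. Wang, Y. Zhang. Understanding self-paced learning under concave conjugacy theory. arXiv:1805.08096.

[6] L. Peng, R. Vidal. Block coordinate descent on smooth manifolds: convergence theory and twenty-one examples. arXiv:2305.14744.

[7] Y. Shen, S. Sanghavi. Learning with bad training data via iterative trimmed loss minimization. arXiv:1810.11874.

[8] S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. Annals of Statistics, 2018.

[9] K. Bhatia, P. Jain, P. Kamalaruban, P. Kar. Consistent robust regression. NIPS, 2017.

[10] A. Suggala, K. Bhatia, P. Ravikumar, P. Jain. Adaptive hard thresholding for near-optimal consistent robust regression. COLT, 2019.

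[11] T. d'Orsi, G. Novikov, D. Steurer. Consistent regression when oblivious outliers overwhelm. ICML, 2021.

[12] I. Diakonikolas, S. Karmalkar, J. Park, C. Tzamos. Distribution-independent regression for generalized linear models with oblivious corruptions. COLT, 2023.

[13] Y. Feng, X. Huang, L. Shi, Y. Yang, J. Suykens. Learning with the maximum correntropy criterion induced losses for regression. Journal of Machine Learning Research, 2015.

[14] S. Mendelson. Learning without concentration for general loss functions. arXiv:1410.3192.

[15] M. P. Windham. Robustifying model fitting. Journal of the Royal Statistical Society B, 1995.

[16] H. Fujisawa, S. Eguchi. Robust parameter estimation with a small bias against heavy contamination. Journal of Multivariate Analysis, 2008.

[17] T. Kawashima, H. Fujisawa. Robust and sparse regression via γ-divergence. Entropy, 2017.

[18] M. Á. Carreira-Perpiñán. Gaussian mean-shift is an EM algorithm. IEEE Transactions on Pattern Analysis and Machine Intelligence, 2007.

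[19] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.

[20] C. J. Stone. Optimal global rates of convergence for nonparametric regression. Annals of Statistics, 1982.

[21] S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.
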